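# The Large-Sample Error of Returns-to-Scale Classification in DEA: Exact Methods versus Reference Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often DEA (Data Envelopment Analysis) finds the true returns-to-scale type of a DMU (Decision Making Unit). The DMUs are a growing random sample from a convex technology with $d\ge3$ inputs and outputs in all. Suppose the true frontier has constant returns along a segment, is curved across it, and is approached by the data with positive density. The usual exact methods then mislabel a DMU projected into the segment with probability tending to one. We give the limit laws of the label and of the estimated scale elasticity in closed form.

A rule that only reads the reference set behaves differently. It reports increasing (decreasing) returns only when every member has increasing (decreasing) returns. Averaged over the frontier size distribution, its limiting error is $O(d^3(ed)^{-d/2})$, whatever that distribution is, and is below 1% for $d=8$. This order is sharp up to a power of $d$. The rule needs no tuning and remains consistent at regular points of increasing or decreasing returns. Tone's original rule has limiting error $2^{-d}$, up to a power of $d$, under truncated Zipf sizes, but has no distribution-free guarantee.

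**Keywords:** DEA, returns to scale, reference set, misclassification

## 1 Introduction

Banker, Charnes and Cooper (BCC, 1984) read returns to scale from the intercept of a supporting hyperplane. Banker and Thrall (1992) extended the criterion to multiple optima. Färe, Grosskopf and Lovell (1985) and Banker, Chang and Cooper (1996) gave other routes to the classification. Each labels a DMU as having increasing, constant or decreasing returns to scale (IRS, CRS, DRS).

Tone (1996) observed that a BCC reference set never contains both an IRS and a DRS unit, and proposed labelling an inefficient DMU from its reference set alone. One case of his rule fails on the estimated frontier: a convex combination of CRS units need not have CRS. Later work has concentrated on finding the type of the projected point exactly (Sueyoshi and Sekitani, 2007; Krivonozhko, Førsund and Lychev, 2012).

The purpose of a label, however, is to describe the true technology. Simar and Wilson (2002) and Kneip, Simar and Wilson (2016) developed tests of returns to scale. We know of no earlier result giving the error probability of the labels themselves.

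We find that at points of constant returns the exact methods fail, and that Tone's inexact idea provides a remedy. We introduce the *unanimity rule*, which reports CRS as soon as one member of the reference set has CRS. At the regular IRS and DRS points defined in Section 2, all three rules are consistent. Along a segment of true constant returns, under curvature and density conditions, their errors are as in Table 1.

**Table 1: Limiting error under true CRS, averaged over sizes**

| Rule | Truncated Zipf sizes | Supremum over size distributions |
|---|---|---|
| Exact | $1$ | $1$ |
| Tone's | $2^{-d}$ | $1$ |
| Unanimity | $(ed)^{-d/2}$ | $(ed)^{-d/2}$ |

The limits are in the sample size, with $d$ fixed. Entries other than 1 hold up to powers of $d$. A thinned version of the unanimity rule attains any prescribed limiting error for every $d\ge3$.

Section 2 defines the rules and the sampling model. Section 3 derives the limiting law of a reference set, and Section 4 contains the main theorems. Numerical values, the output orientation and related work follow in Sections 5–7.

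## 2 The BCC Model and the Sampling Model

An activity $z=(x,y)$ has $m$ inputs and $s$ outputs. Throughout,
$$d=m+s\ge3,\qquad q=d-2,\qquad \alpha=d/2 .$$

### 2.1 The Classification Rules

For a compact set $K$ of strictly positive activities, let
$$P(K)=\{(x,y)\mid x\ge x',\ y\le y'\text{ for some }(x',y')\in\operatorname{conv}K\}.\tag{1}$$
A *support* at a boundary point $z$ is a triple $(v,u,u_0)$, with $(v,u)\ge0$ and $(v,u)\neq0$, such that $uy-vx\le u_0$ on $P(K)$ with equality at $z$. We use the Banker–Thrall criterion.

**Definition 1 (Types)** A boundary point has IRS if all its supports have $u_0<0$, and DRS if all have $u_0>0$. Otherwise some support has $u_0=0$, and the point has CRS.

Given DMUs $z_1,\dots,z_n$, put $P_n=P(\{z_1,\dots,z_n\})$. An activity $(x_o,y_o)$ is evaluated by
$$(BCC_o)\qquad\min\theta\quad\text{subject to}\quad\theta x_o\ge\sum\lambda_jx_j,\quad y_o\le\sum\lambda_jy_j,\quad\sum\lambda_j=1,\quad\lambda\ge0.\tag{2}$$
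For an optimal $\lambda$, the *projection* is $\sum\lambda_jz_j$. The *reference set* consists of the DMUs with $\lambda_j>0$, called *peers*. The choice among multiple optima will not matter. Infeasibility is counted as an error.

Every support at the projection is a support at each peer. Hence, as Tone showed, a reference set falls into one of five categories: all IRS, IRS and CRS, all CRS, CRS and DRS, or all DRS.

**Definition 2 (Rules)**

1. The *exact rule* reports the type of the projection in $P_n$.
2. *Tone's rule* reports IRS (DRS) if some peer has IRS (DRS), and CRS otherwise.
3. The *unanimity rule* reports IRS (DRS) if all peers have IRS (DRS), and CRS otherwise.

The last two rules use the same computations. We also define a thinned rule $U_p$ for $0<p\le1$. Mark each DMU independently with probability $p$. Report CRS if some peer has CRS in the set (1) generated by that peer and the marked DMUs. Otherwise follow the exact rule. Then $U_1$ is the unanimity rule.

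### 2.2 The True Technology

The DMUs are independent draws from a density whose support $K$ is compact and strictly positive. The true technology is $P=P(K)$. A positive activity in the interior of $P$ has a *true projection* $(\theta x_o,y_o)$ on the boundary of $P$. The type of that point in $P$ is the activity's *true type*.

**Definition 3 (Regular Point)** An IRS or DRS point of $P$ is *regular* if every point of $P$ on any of its supporting hyperplanes has the same type.

This holds if the boundary of $P$ is differentiable. It also holds if each supporting hyperplane at the point meets $P$ only there.

**Theorem 1 (Consistency at Regular Points)** *If the true projection is a regular IRS or DRS point, each rule of Definition 2 reports the true type with probability tending to one. So does $U_{p_n}$ whenever $np_n\to\infty$.*

*Proof.* Consider IRS; DRS is symmetric. Almost surely $P_n\to P$ in Hausdorff distance. The optimal value of (2) then tends to the true $\theta$, because $(x_o,y_o)$ is interior.

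Let $H_n$ be an optimal support. Suppose that, along a subsequence, the projection or some peer has a support $H_n'$ with $u_0\ge0$. Normalize $|(v,u)|=1$ and pass to limits of $H_n$, $H_n'$ and the point. Both limiting hyperplanes support $P$ at the limiting point. The first passes through the true projection, and the second has $u_0\ge0$. This contradicts regularity. So the projection and all peers eventually have IRS.

If $np_n\to\infty$, the technology of the marked DMUs converges to $P$ in probability. The same argument applies along almost surely convergent subsequences. □

For constant returns we use coordinates adapted to a ray. Let $z^\circ=(x^\circ,y^\circ)>0$ and $(v^\circ,u^\circ)>0$ satisfy $v^\circ x^\circ=u^\circ y^\circ=1$, with $u^\circ y\le v^\circ x$ on $P$. Let $A:R^d\to R^q$ be linear, with kernel spanned by $(x^\circ,0)$ and $(0,y^\circ)$. For $u^\circ y>0$ put
$$t=\frac1{u^\circ y},\qquad\omega=tAz,\qquad c=t(v^\circ x-u^\circ y).\tag{3}$$
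These are the reciprocal size, the mix and the excess unit cost of $z$. Let $g(\omega)$ be the infimum of $c$ over points of $P$ with mix $\omega$. This convex function describes a section of the cone spanned by $P$.

**Definition 4 (Regular Ray)** The ray through $z^\circ$ is *regular* if, for a suitable $A$:

- (A1) $g(\omega)=|\omega|^2+o(|\omega|^2)$ as $\omega\to0$.
- (A2) The coordinates (3) of a DMU have a bounded density $f$. For almost every $t$, $f(\omega,c,t)\to f_0(t)$ as $(\omega,c)\to0$ with $c>g(\omega)$, and $\bar f=\int f_0>0$.

Condition (A1) says that the cone has nondegenerate curvature across the ray; its Hessian is absorbed into $A$. The definition covers both globally constant returns and average cost curves with a flat bottom.

Let $\mu$ be the law with density $f_0/\bar f$, and $F$ its distribution function. This is the distribution of reciprocal size at the frontier. Every bounded density with compact support in $(0,\infty)$ can occur: take $(\omega,c)$ uniform on a small set $\{|\omega|^2<c<c_0\}$, independent of $t$. Uniform $\mu$ means that the size density is proportional to $\text{size}^{-2}$, which is a truncated Zipf law.

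If $0<F(t_o)<1$, then $z^\circ/t_o$ lies in $\operatorname{conv}K$ and has CRS in $P$. Unless stated otherwise, from now on the ray is regular and the evaluated activity has such a true projection. The *mean error* of a rule on the ray is
$$R_n=\int\Pr(\text{the rule does not report CRS at }t_o)\,\mu(dt_o).\tag{4}$$

## 3 The Reference Set under Constant Returns

### 3.1 A Limiting Linear Program

Let $\kappa$ be the volume of the unit ball in $R^q$, and put $\gamma=\alpha/\kappa$. Let $\Pi$ be a Poisson process on $\{c>|\omega|^2\}$ with intensity $\gamma\,d\omega\,dc\,\mu(dt)$. The *depth* of a point is $\zeta=c-|\omega|^2$.

Every affine function of $(\omega,t)$ can be written uniquely as
$$L(\omega,t)=2a\cdot\omega-|a|^2+\ell(t),\qquad\ell(t)=\rho+\beta(t-t_o).\tag{5}$$
Its *cap* $\{c<L\}=\{|\omega-a|^2+\zeta<\ell(t)\}$ has intensity measure
$$\Lambda(\ell)=\int\ell(t)_+^\alpha\,\mu(dt).\tag{6}$$

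Over the points of $\Pi$, consider the program
$$\min\sum w_jc_j\quad\text{subject to}\quad\sum w_j(1,t_j,\omega_j)=(1,t_o,0),\quad w\ge0.\tag{7}$$
Call $d$ points a *basis* if $(0,t_o)$ is interior to the convex hull of their $(\omega_j,t_j)$, and all other points lie strictly above the affine function interpolating their $c_j$.

**Lemma 1** *Almost surely there is exactly one basis.*

*Proof.* Since $0<F(t_o)<1$, some finite set of points surrounds $(0,t_o)$. The affine functions that lie below these points and have $L(0,t_o)\ge0$ form a compact set. Because $c>|\omega|^2$, all but finitely many points lie strictly above all these functions. Thus (7) reduces to a finite program.

That program is almost surely nondegenerate, since the intensity has a density. A basic optimum is therefore a basis. Conversely, a basis gives the unique optimum by complementary slackness. □

We write $L^*,a^*,\ell^*,\rho^*,\beta^*$ for the quantities (5) of the basis, and $\Lambda^*=\Lambda(\ell^*)$. Note that $\rho^*=\sum w_j\ell^*(t_j)>0$.

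Call a point *exposed* if an affine function of $\omega$ alone passes through it and lies strictly below all other points. Call it *dominated* if a convex combination of other points has the same $\omega$ and smaller $c$.

**Lemma 2 (Transfer)** *Let $\varepsilon=(\gamma/(n\bar f))^{1/d}$. The sample and $\Pi$ can be coupled so that the following hold with probability tending to one.*

1. *The reference set is unique and corresponds to the basis.*
2. *The projection has a unique support up to scaling, with $(v,u)=(v^\circ,u^\circ)+O_P(\varepsilon)$ and $u_0=-\varepsilon^2\beta^*$.*
3. *A peer has CRS if its basis point is exposed, and does not have CRS if its basis point is dominated.*

*Statement 3 also holds when each peer is compared only with marked points, for fixed $p$.*

*Proof.* Rescale (3) to $(\omega/\varepsilon,c/\varepsilon^2,t)$. The rescaled sample has intensity $\gamma f(\varepsilon\omega,\varepsilon^2c,t)/\bar f$. By (A1) and convexity, there is $k>0$ such that all its points satisfy
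$$c\ge\min(|\omega|^2/2,\ k|\omega|/\varepsilon).\tag{8}$$
By (A1), (A2) and bounded convergence, its intensity on $\{c\le R\}$ converges in $L^1$ to that of $\Pi$. The restricted processes, with or without marks, therefore converge in total variation. They can be coupled to coincide with probability tending to one.

The basis, and the exposure or domination of its members, are certified by finitely many points and affine functions. For large $N$, with probability close to one, these points have $c\le N$ and these functions are at most $N(1+|\omega|)$ on the range of $t$. For large $R$ and small $\varepsilon$, (8) and $c>R$ imply $c>N(1+|\omega|)$. The certificates are then valid for the whole sample.

Multiplying $c\ge L(\omega,t)$ by $\varepsilon^2u^\circ y$ turns it into
$$v^\circ x-u^\circ y\ \ge\ 2\varepsilon\,a\cdot Az+\varepsilon^2(\rho-\beta t_o-|a|^2)\,u^\circ y+\varepsilon^2\beta .$$
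This is a support with $(v,u)=(v^\circ,u^\circ)+O(\varepsilon)>0$ and $u_0=-\varepsilon^2\beta$.

The weights $\lambda_j=w_jt_j/t_o$ sum to one and give
$$\sum\lambda_jz_j=\big((1+\varepsilon^2L^*(0,t_o))\,x^\circ,\ y^\circ\big)/t_o.\tag{9}$$
They are feasible for (2) without slack and are complementary to the support obtained from $L^*$. That support has positive multipliers and contains exactly $d$ affinely independent DMUs, all with positive weight. This proves statements 1 and 2.

An exposing function has $\beta=0$, so it gives a support with $u_0=0$. A dominated DMU is a nonnegative combination of other DMUs plus a positive multiple of $(x^\circ,0)$. A support $(v,u,0)$ at it would have $vx^\circ=0$. Then $v=0$ and hence $u=0$, which is excluded. □

### 3.2 The Law of the Basis

Order the basis at random. Put $\eta_j=\omega_j-a^*$, and let $D$ be the determinant with rows $(1,t_j,\eta_j)$. Let $M(t_1,\dots,t_d)$ be the density at $t_o$ of a convex combination of $t_1,\dots,t_d$ with uniformly distributed weights. This is the B-spline of Curry and Schoenberg (1966).

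**Lemma 3** *The joint law of $(\rho^*,\beta^*)$ and the $(\eta_j,t_j)$ is*
$$\frac{2^q}{d!\,(d-1)!}\,e^{-\Lambda(\ell)}\,D^2M\ d\rho\,d\beta\prod_{j=1}^d\mathbf 1\{|\eta_j|^2<\ell(t_j)\}\,\gamma\,d\eta_j\,\mu(dt_j).\tag{10}$$
*Given the basis, the other points form a copy of $\Pi$ conditioned to leave the cap of $L^*$ empty.*

*Proof.* We use the Mecke formula (Schneider and Weil, 2008, Corollary 3.2.3). It computes an expected sum over ordered $d$-tuples by inserting the tuple into an independent copy of the process and integrating against the intensity. An inserted tuple is the basis if it surrounds $(0,t_o)$ and its cap is empty. This gives the last assertion and the factor $e^{-\Lambda(\ell)}/d!$.

Changing variables from $(c_1,\dots,c_d)$ to $(\rho,\beta,a)$ contributes $2^q|D|$. After substituting $\eta_j$ for $\omega_j$, the only condition on $a$ is that $(-a,t_o)$ lies in the simplex with vertices $(\eta_j,t_j)$. That slice of the simplex has volume $|D|M/(d-1)!$. □

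Define the *tilt* $\tau^*=\beta^*/\rho^*$. For real $\tau$ put
$$\xi_\tau(t)=1+\tau(t-t_o),\qquad Z(\tau)=\int(\xi_\tau)_+^\alpha\,d\mu,\qquad\pi_\tau=\frac{(\xi_\tau)_+^\alpha\,\mu}{Z(\tau)} .$$
Let $T_1,T_2,\dots$ be independent with law $\pi_\tau$. Let $(W_1,\dots,W_{d-1})$ be uniform on the unit simplex and independent of them. Put
$$G(\tau)=\Pr\Big(\sum_{j=1}^{d-1}W_jT_j<t_o\Big).\tag{11}$$
The following identity is what makes a distribution-free bound possible.

**Lemma 4 (Law of the Tilt)** *$\Lambda^*$ has the Gamma$(d,1)$ law and is independent of $\tau^*$. Moreover, $\Pr(\tau^*>\tau)=G(\tau)$ for every $\tau$.*

*Proof.* Expand $D$ along its first two columns:
$$D=\sum_{i<k}\pm(t_k-t_i)\det(\eta_j)_{j\ne i,k}.\tag{12}$$
A product of two different terms is linear in some $\eta_j$, so it integrates to zero. Under $\gamma\,d\eta$, the ball $|\eta|^2<\ell$ has mass $\alpha\ell^{\alpha-1}$ and second moment matrix $\frac12\ell^\alpha I$. Integrating $D^2$ over the $\eta_j$ therefore gives
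$$q!\,2^{-q}\alpha^2\sum_{i<k}\frac{(t_i-t_k)^2}{\ell(t_i)\ell(t_k)}\prod_j\ell(t_j)_+^\alpha .$$
Hence $(\rho^*,\beta^*)$ has density
$$\frac{\alpha^2e^{-\Lambda}\Lambda^d}{2(d-1)!}\ \mathbb E\left[\frac{(T_1-T_d)^2}{\ell(T_1)\ell(T_d)}\,M(T_1,\dots,T_d)\right],\tag{13}$$
where the $T_j$ have law $\ell_+^\alpha\mu/\Lambda$.

Now write $\ell=\rho\xi_\tau$. Then $\Lambda=\rho^\alpha Z(\tau)$ and $\rho^{-2}d\rho\,d\beta=d\Lambda\,d\tau/(\alpha\Lambda)$. So $\Lambda^*$ is Gamma$(d,1)$ and is independent of $\tau^*$, whose density is
$$\frac\alpha2\ \mathbb E\left[\frac{(T_1-T_d)^2}{\xi_\tau(T_1)\xi_\tau(T_d)}\,M(T_1,\dots,T_d)\right].\tag{14}$$

We show that (14) equals $-G'(\tau)$. Let $\phi(t_1,\dots,t_{d-1})=\Pr(\sum W_jt_j<t_o)$. For distinct knots,
$$\phi(t_1,\dots,t_{d-1})-\phi(t_2,\dots,t_d)=\frac{t_d-t_1}{d-1}\,M(t_1,\dots,t_d).\tag{15}$$
To see this, recall the Hermite–Genocchi formula: a $k$th divided difference is $1/k!$ times the mean of the $k$th derivative at a uniform convex combination of the knots. The recurrence for divided differences then gives (15) integrated against any smooth test function of $t_o$. Both sides are continuous in $t_o$, so (15) follows.

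Put $\psi(t)=(t-t_o)/\xi_\tau(t)$. Since $\alpha>1$, we may differentiate (11) under the integral sign:
$$G'(\tau)=\alpha(d-1)\,\mathbb E\big[\phi(T_1,\dots,T_{d-1})\,(\psi(T_1)-\psi(T_d))\big].$$
Average this with the expression obtained by exchanging $T_1$ and $T_d$. Then use (15) and
$$\psi(T_1)-\psi(T_d)=\frac{T_1-T_d}{\xi_\tau(T_1)\xi_\tau(T_d)}.$$
The result is minus (14).

Finally, $G(\tau)\to0$ as $\tau\to\infty$, because $\pi_\tau\{t<t_o\}\le1/Z(\tau)\to0$. □

The *own cap* of a basis point $j$ is $\{|\omega-\omega_j|^2+\zeta<\zeta_j\}$. It comes from (5) with $a=\omega_j$ and $\ell\equiv\zeta_j$. If it is empty, the point is almost surely exposed.

**Lemma 5** *Given the basis, the following hold for each basis point $j$.*

1. *Its own cap contains a marked nonbasis point with probability at most $p\zeta_j^\alpha$.*
2. *It fails to be dominated with probability at most $\exp(\Lambda^*+d-\zeta_j^\alpha/2)$.*

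*Proof.* Statement 1 follows from (6) and Lemma 3. For statement 2, consider the region
$$|\omega-\omega_j|^2+|c-c_j-2\omega_j\cdot(\omega-\omega_j)|<\zeta_j .$$
It lies in $\{c>|\omega|^2\}$, is symmetric about $(\omega_j,c_j)$, and has measure $2\zeta_j^\alpha$. If points of the region surround its center, then $j$ is dominated.

By Wendel (1962), $N$ independent points with a symmetric density in $R^{d-1}$ fail to surround the center with probability $\Pr(\mathrm{Bin}(N-1,\frac12)\le d-2)$. This is at most $\Pr(\mathrm{Bin}(N,\frac12)\le d-1)$. For the unconditioned process, the failure probability is thus at most
$$\Pr(\mathrm{Poisson}(\zeta_j^\alpha)\le d-1)\le2^de^{-\zeta_j^\alpha/2}.$$
Conditioning on the empty cap multiplies it by at most $e^{\Lambda^*}$. □

## 4 Characterization of the Classification Error

### 4.1 The Exact Rule

**Theorem 2 (Inconsistency of the Exact Rule)** *On a regular ray, let $0<F(t_o)<1$.*

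1. *The exact rule reports CRS with probability tending to zero.*
2. *It reports IRS with probability tending to*
$$Q(t_o)=\Pr\Big(\sum_{j=1}^{d-1}W_jT_j<t_o\Big),\qquad T_j\text{ independent with law }\mu.\tag{16}$$
3. *The estimated scale elasticity $vx/uy$ at the projection satisfies*
$$\varepsilon^{-2}\Big(\frac{vx}{uy}-1\Big)\ \Rightarrow\ t_o\,\tau^*\Big(\frac{\Lambda^*}{Z(\tau^*)}\Big)^{2/d},$$
*with $(\Lambda^*,\tau^*)$ as in Lemma 4.*

*Proof.* By Lemma 2, with probability tending to one, the label is IRS if $\beta^*>0$ and DRS if $\beta^*<0$. By Lemma 4, $\Pr(\beta^*=0)=0$ and $\Pr(\beta^*>0)=G(0)$. For statement 3, use $vx/uy=1-u_0/(uy_o)$ and $\beta^*=\tau^*\rho^*$. □

In distribution, the exact rule thus compares the DMU's size with a randomly weighted harmonic mean of $d-1$ frontier sizes. It tends to call small units IRS and large units DRS, although all have constant returns.

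### 4.2 The Unanimity Rule

With $B$ denoting the beta function, put
$$\delta_d=\frac{d^2(d-1)}{d-2}\,B\Big(\frac d2,\frac{d^2}2\Big).\tag{17}$$

**Theorem 3 (Distribution-Free Error Bound)** *On every regular ray, for $0<F(t_o)<1$ and $0<p\le1$,*
$$\limsup_{n\to\infty}\Pr(U_p\text{ reports IRS})\le\frac{p\,\delta_d}{1-F(t_o)},\qquad\limsup_{n\to\infty}\Pr(U_p\text{ reports DRS})\le\frac{p\,\delta_d}{F(t_o)}.\tag{18}$$
*If $p\delta_d\le1$, the mean error satisfies*
$$\limsup_{n\to\infty}R_n\le2p\delta_d\log\frac{e}{p\delta_d}.\tag{19}$$

*Proof.* Let $\zeta^*$ be the smallest depth in the basis. The own cap of the point attaining it contains no other basis point. By Lemmas 2 and 5, the first limit superior in (18) is at most $p\,\mathbb E[(\zeta^*)^\alpha;\tau^*>0]$. We bound this expectation in three steps.

*Step 1: the tilt.* Put $r(\tau)=\int\xi_\tau^{-1}d\pi_\tau$. Represent the $W_j$ as normalized independent standard exponential variables $V_j$. For $\tau>0$, Markov's inequality gives
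$$G(\tau)=\Pr\Big(\sum V_j(\xi_\tau(T_j)-1)<0\Big)\le\mathbb E\exp\Big(-\sum V_j(\xi_\tau(T_j)-1)\Big)=r(\tau)^{d-1}.$$
Given $b>0$, let $\tau$ decrease to the infimum of $\{\tau>0\mid r(\tau)<b\}$ within that set, if it is nonempty. Lemma 4 and the continuity of $G$ yield
$$\Pr(\tau^*>0,\ r(\tau^*)<b)\le b^{d-1}.$$
Consequently,
$$\mathbb E[r(\tau^*)^{-\alpha};\tau^*>0]\le\int_0^\infty\min(1,k^{-(d-1)/\alpha})\,dk=\frac{2(d-1)}{d-2}.\tag{20}$$

*Step 2: the smallest depth.* The event $\zeta^*>h$ says that $|\eta_j|^2<\ell^*(t_j)-h$ for all $j$. Shift $\rho$ by $h$ in (10). This leaves $\beta$, $D$ and $M$ unchanged, so
$$\Pr(\zeta^*>h,\ \tau^*>0)=\mathbb E\big[e^{\Lambda(\ell^*)-\Lambda(\ell^*+h)};\ \tau^*>0\big].\tag{21}$$
For $\ell=\rho\xi_\tau$, Jensen's inequality gives
$$\Lambda(\ell+h)\ge\Lambda(\ell)\int\Big(1+\frac h{\rho\xi_\tau}\Big)^\alpha d\pi_\tau\ge\Lambda(\ell)\Big(1+\frac{h\,r(\tau)}\rho\Big)^\alpha.\tag{22}$$

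*Step 3: integration.* Integrate (21) against $\alpha h^{\alpha-1}dh$, apply (22), and substitute $k=h\,r(\tau^*)/\rho^*$. Use $(\rho^*)^\alpha=\Lambda^*/Z(\tau^*)$ and the independence in Lemma 4. We obtain
$$\mathbb E[(\zeta^*)^\alpha;\tau^*>0]\le\mathbb E\Big[\frac{r(\tau^*)^{-\alpha}}{Z(\tau^*)};\tau^*>0\Big]\int_0^\infty\alpha k^{\alpha-1}\,\mathbb E\big[\Lambda^*e^{-\Lambda^*((1+k)^\alpha-1)}\big]\,dk .$$
The inner expectation is $d(1+k)^{-\alpha(d+1)}$, so the integral is $d\alpha B(\alpha,\alpha d)$. For $\tau>0$ we have $\xi_\tau\ge1$ on $\{t\ge t_o\}$, and hence $Z(\tau)\ge1-F(t_o)$. With (20), this proves the first bound in (18).

Reflecting $t$ in the limiting model proves the second. Since $F(t_o)$ is uniform under $\mu$, Fatou's lemma bounds $\limsup R_n$ by $2\int_0^1\min(1,p\delta_d/k)\,dk$, which is (19). □

**Corollary 1 (Optimality)** *Suppose a fixed rule depends only on the category of the reference set and is consistent at all regular IRS and DRS points. Then at a true CRS point it errs whenever the unanimity rule does.*

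*Proof.* Regular points of both types exist, for example when $K$ is a ball. By the proof of Theorem 1, the rule must report IRS on the all-IRS category and DRS on the all-DRS category. At a CRS point, the unanimity rule errs only on these two. □

**Corollary 2 (Share of Misclassified DMUs)** *Suppose the true projection of almost every DMU is either a regular point or a point $z^\circ/t_o$ on a regular ray. In the latter case, suppose $t_o$ has conditional law $\mu$ given the ray. Let $\pi_C$ be the probability of true CRS. Then the expected share of misclassified DMUs*

1. *tends to $\pi_C$ for the exact rule;*
2. *has limit superior at most $2\pi_C\delta_d\log(e/\delta_d)$ for the unanimity rule, if $\delta_d\le1$;*
3. *tends to zero for $U_{p_n}$, if $p_n\to0$ and $np_n\to\infty$.*

The hypothesis on $t_o$ says that units near the frontier have the same size distribution as the others on their ray.

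*Proof.* The expected share is the error probability for DMU 1, which is almost surely interior to $P$. Condition on this DMU. With probability tending to one, it is interior to the technology of the other DMUs, and to that of the other marked DMUs. It then affects neither the solution of (2) nor the labels of its peers.

Apply Theorems 1–3 and Fatou's lemma. For statement 3, removing marks can only favor a report of CRS. So (18) applies to $U_{p_n}$ with every fixed $p>0$. □

### 4.3 Sharpness, and Tone's Rule

**Theorem 4 (Orders of the Error)** *There are absolute constants $C_1,C_2>0$ such that the following hold on regular rays for every $d\ge3$.*

1. *For the unanimity rule, $\limsup R_n\le C_2d^3(ed)^{-d/2}$. If $\mu$ is uniform, then $\liminf R_n\ge C_1d^{-1}(ed)^{-d/2}$.*
2. *For Tone's rule and uniform $\mu$,*
$$C_1d^{-2}2^{-d}\le\liminf R_n\le\limsup R_n\le C_2d^92^{-d}.$$
3. *For Tone's rule, the supremum of $\liminf R_n$ over $\mu$ is 1.*

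*Proof.* We have $B(\alpha,\alpha d)\le\Gamma(\alpha)(\alpha d)^{-\alpha}$, so Stirling's formula gives $\delta_d=O(d^{3/2}(ed)^{-d/2})$. With (19), this proves the upper bound in statement 1.

By Lemma 2 and Fatou's lemma, it suffices to prove the rest for $\Pi$, with $t_o$ drawn from $\mu$. That model is invariant under affine changes of $t$.

First let $\mu$ be uniform on $[0,1]$. Integrating over $t_o$ with $\ell$ fixed removes $M$ from (10) and (13). Given $\ell^*=\ell$, the basis therefore has density proportional to $D^2$, with each point in the convex set
$$S_\ell=\{(\eta,t)\mid|\eta|^2<\ell(t),\ 0<t<1\}.$$
Let $\bar\ell=\max_{[0,1]}\ell$, and let $J$ be the length of $\{t\in[0,1]\mid\ell(t)>0\}$.

*Lower bounds.* Consider the functions $\ell(t)=\bar\ell\,(1-(1-t)/J)$ with $J<1$. For them,
$$\Lambda=\frac{\bar\ell^\alpha J}{\alpha+1},\qquad d\rho\,d\beta=\frac{\bar\ell}{J^2}\,d\bar\ell\,dJ,\qquad\mathbb E\frac{(T_1-T_d)^2}{\ell(T_1)\ell(T_d)}=\frac{2J^2}{\alpha(\alpha+2)\bar\ell^2}.$$
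By (13), on this family $(\Lambda^*,J)$ has the measure $\text{Gamma}(d,1)\otimes dJ/(\alpha+2)$.

Fix $0<b<1$. Since $\Pr(\Lambda^*\ge d/2)\ge\frac12$, with probability at least $b^\alpha/(8(\alpha+2))$ the function $\ell^*$ is in this family with $J\le b^\alpha/4$ and $\Lambda^*\ge d/2$. On that event, a basis point with $\zeta_j>b\bar\ell$ has $\zeta_j^\alpha\ge10\Lambda^*$. By Lemma 5, all such points are dominated with conditional probability at least $1-de^{-d}\ge\frac12$.

Multiplying $\eta$ by $\sqrt{1-b}$ and $1-t$ by $1-b$ maps $S_\ell$ onto its part with depth above $b\bar\ell$. This map has determinant $(1-b)^\alpha$. Hence
$$\Pr(\text{all }\zeta_j>b\bar\ell\mid\ell)=(1-b)^{\alpha(d+2)}.$$
For $b=1/(d+3)$ this is at least $e^{-\alpha}$, and $b^\alpha\ge e^{-3/2}d^{-d/2}$. The lower bound in statement 1 follows.

Next, expand $D$ in an orthonormal basis of the affine functions on $S_\ell$ that includes a constant. The marginal density of one point is the average of the squares of these $d$ functions, so it is at least $1/(d\operatorname{vol}S_\ell)$. Thus $\Pr(\zeta_1>b\bar\ell\mid\ell)\ge(1-b)^\alpha/d$. Taking $b=\frac12$ gives the lower bound in statement 2.

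*Upper bound in statement 2.* For every $\ell$ that can occur,
$$\operatorname{vol}S_\ell\ge\kappa\bar\ell^{\alpha-1}J/\alpha,\qquad\Lambda\ge\bar\ell^\alpha J/(\alpha+1).$$
A convex body in $R^k$ with mean zero and identity covariance lies within radius $\sqrt{k(k+2)}$ (Kannan, Lovász and Simonovits, 1995, Theorem 4.1). So the square of an affine function on $S_\ell$ is at most $d^2$ times its mean. Since $D$ is affine in each point, the density of one basis point given the others is at most $d^2/\operatorname{vol}S_\ell$.

Put $\sigma_j=\zeta_j/\ell(t_j)$. For a uniform point of $S_\ell$, this ratio is Beta$(1,\alpha-1)$. Therefore
$$\mathbb E[\sigma_j^{\alpha-1}\mid\ell]\le d^2(d-1)B(\alpha,\alpha)\le4d^32^{-d}.$$
Given point $j$, its own cap contains a nonbasis point with probability at most $\zeta_j^\alpha\le d\Lambda\sigma_j^{\alpha-1}/J$. It contains another basis point $i$ only if $|\eta_i-\eta_j|^2<\zeta_j$. This has conditional probability at most
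$$d^2\kappa\zeta_j^{\alpha-1}J/\operatorname{vol}S_\ell\le d^3\sigma_j^{\alpha-1}.$$
Summing over $i$ and $j$, we get
$$\Pr(\text{some basis point is not exposed}\mid\ell)\le4d^42^{-d}(d\Lambda/J+d^4).$$
Now $J\ge\min(t_o,1-t_o)$ because $\ell^*(t_o)>0$, and $\mathbb E[\Lambda^*\mid t_o]=d$. The error is therefore at most
$$\int_0^1\min\Big(1,\frac{8d^82^{-d}}{\min(t_o,1-t_o)}\Big)dt_o=O(d^92^{-d}).$$

*Statement 3.* Let $\mu$ spread mass $1-2/k$ uniformly on $[0,1]$, and mass $1/k$ uniformly on each of $[k,k+1]$ and $[-k,1-k]$. Call the points with $t\notin[0,1]$ outliers. Fix $t_o\in(0,1)$ and let $k\to\infty$.

The basis of the non-outliers has a slope $\beta$ with $1/|\beta|$ bounded in probability. Its cap has outlier measure at least $(|\beta|(k-1))^\alpha/k\to\infty$. So, with probability tending to one, the actual basis contains an outlier. Let $j$ be the first one.

We have $|a^*|^2\le\sum w_i|\eta_i|^2\le\rho^*$, and $(\rho^*)^\alpha\le\Lambda^*/\min(F(t_o),1-F(t_o))$. Hence $a^*$ is bounded in probability. The smallest $c$ among outliers tends to infinity in probability, while $c_j\le2|a^*|^2+2\ell^*(t_j)$. So $\ell^*(t_j)\to\infty$ in probability.

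Integrate the square of (12) over the directions of the $\eta_i$. This shows that, given $\ell^*$ and the $t_i$, the ratio $\sigma_j$ is a mixture of Beta$(1,\alpha-1)$ and Beta$(1,\alpha)$ variables. Thus $\zeta_j\to\infty$ in probability. By Lemma 5, $j$ is dominated with probability tending to one, and then Tone's rule errs. Integration over $t_o$ completes the proof. □

## 5 A Numerical Example

Take four DMUs $(x_1,x_2;y)$:
$$z_1=(1,4;3),\quad z_2=(4,1;3),\quad z_3=(4,4;6),\quad z_4=(4,4;4).$$
The supports $2y\le2x_1+x_2$ and $2y\le x_1+2x_2$ show that the first three have CRS. The projection of $z_4$ is their centroid $(3,3;4)$, whose only support is $y-x_1-x_2\le-2$. The exact rule reports IRS, while both reference set rules report CRS. For uniform $\mu$ and large $d$, Theorems 2 and 4 show that such disagreement is typical in the limit along a regular ray.

For $d=3$ and uniform $\mu$, formula (16) becomes
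$$Q=F-F^2\log F+(1-F)^2\log(1-F),\qquad F=F(t_o).$$
A CRS unit at the lower quartile of size is called IRS with limiting probability 0.83. At the lower decile the probability is 0.96.

Table 2 evaluates Theorem 3 for the unanimity rule. The bounds hold for every $\mu$ and are rounded up. The corresponding error of the exact rule is always 1.

**Table 2: Bounds on the limiting error of the unanimity rule**

| $d$ | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|
| $\delta_d$ | 0.0696 | 0.0132 | 0.00227 | 0.000357 | 0.0000072 |
| Unit of median size | 0.28 | 0.053 | 0.0091 | 0.0015 | 0.000029 |
| Mean error | 0.51 | 0.141 | 0.033 | 0.0064 | 0.00019 |

For $d=3$ and $d=4$, the bounds on the total error are informative only after thinning.

## 6 The Output Oriented Case

On a regular ray, consider the activity $(x^\circ/t_1,\,y^\circ/t_o)$, where $t_1<t_o$ and $0<F(t_1)\le F(t_o)<1$. Its true output oriented projection is $z^\circ/t_1$.

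The basis of (7) at $t_1$ remains a basis for nearby values of $t$. By (9) and the intermediate value theorem, for small $\varepsilon$ its facet has a relative interior point with input $x^\circ/t_1$ and output proportional to $y^\circ$. This point is the output oriented projection. So statements 1 and 2 of Theorem 2, and the bounds (18), hold with $t_1$ in place of $t_o$.

The slope $\beta^*$ is a subgradient of the optimal value of (7), which is convex in $t_o$. It is therefore nondecreasing in $t_o$. Hence the exact rule reports IRS in the input orientation and DRS in the output orientation with limiting probability $Q(t_o)-Q(t_1)$, although both true projections have CRS.

## 7 Comparisons with Other Methods

### 7.1 Exact Methods and Tone (1996)

When the optimal slacks vanish, as they do in Lemma 2, the classical methods cited in the Introduction agree with the exact rule (Banker, Chang and Cooper, 1996). Theorem 2 therefore applies to all of them.

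The five categories, and the idea of classifying from them, are Tone's; see also his erratum (2005). Our rule differs from his only on the two mixed categories. By Theorems 3 and 4, that change gives a guarantee independent of the size distribution.

### 7.2 Statistical Work on DEA

Read and Thanassoulis (2000) combined DEA with regression to locate ranges of scale with different returns. Simar and Wilson (2002) proposed bootstrap tests. Kneip, Simar and Wilson (2008) found the limit law of BCC scores under strict convexity. In 2016 they established the rate $n^{-2/d}$ under CRS and gave tests for the technology as a whole.

Park, Jeong and Simar (2010) obtained a limiting representation of the conical hull estimator. The rescaling in Lemma 2 follows their approach, with size retained as a further coordinate.

One could also declare CRS whenever scale efficiency is within a tolerance of 1. The natural unit for that tolerance is $\varepsilon^2$, which involves the unknown curvature and density. Theorem 3 needs neither. Deng, Han and Sen (2023) pursued a similar aim in univariate convex regression, using the linear piece of the fitted function.

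### 7.3 Stochastic Geometry

Without the coordinate $t$, the process $\Pi$ underlies a $\beta$-Delaunay tessellation of Gusakova, Kabluchko and Thäle (2022). Lemma 3 is a calculation of the same kind as theirs. Gamma laws for empty regions are a general phenomenon (Møller and Zuyev, 1996). The symmetric set in Lemma 5 is a Macbeath region, used as in Bárány and Larman (1988). To our knowledge, the law of the tilt and the error bounds are new.

## 8 Conclusion

Along a regular ray of constant returns, the exact DEA classification is wrong with probability tending to one. The types of the peers retain the information that it loses. Reading them unanimously gives a limiting mean error of at most $(ed)^{-d/2}$ times a power of $d$, for every size distribution. No fixed rule based on Tone's categories and consistent at regular points does better.

These are limits for fixed $d$. The local scale $n^{-1/d}$ shrinks slowly when $d$ is large, and we have proved no finite-sample bound. We have also not treated cones without curvature, or the power of the rule against small departures from constant returns.
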